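# Unknown margins and the coefficient of tail dependence: a total variation transfer theorem for regular copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficient of tail dependence $\eta$ is estimated by applying univariate extreme value methods to componentwise minima of rank-transformed data. These minima are dependent, so each class of methods has needed its own justification. We prove a general transfer theorem for ranks that are replaced by simulated uniform order statistics. Suppose that the copula has a positive density satisfying a regularity condition, and that the minimum of the unit Pareto components has a finite mean, as it does whenever $\eta<1$. Then the $o(n)$ largest minima are asymptotically indistinguishable, in total variation, from those of an i.i.d. sample with known margins. The result holds in every fixed dimension, includes the angles (censored near the axes), and comes with a finite sample bound. Univariate results on bias correction, second order parameters and threshold selection therefore carry over, provided they use $o(n)$ order statistics. Bivariate counterexamples show that the moment condition cannot be replaced by asymptotic independence.

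**Keywords:** asymptotic independence, bias-correction, coefficient of tail dependence, ranks, total variation.

## 1 Introduction

Much of the statistical theory of asymptotic independence rests on a reduction to one dimension. Let $X_i=(X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be i.i.d. with continuous margins $F_1,\dots,F_d$. Put
$$U_{ik}=1-F_k(X_{ik}),\qquad T_i=\max_k U_{ik},\qquad Z_i=1/T_i,$$
and drop the index $i$ for a generic copy. Let $Q$ be the distribution function of $U$, and write
$$q(t)=Q(t,\dots,t),\qquad \chi(t)=q(t)/t.$$
In the model of Ledford & Tawn (1996), $q$ is regularly varying at zero with index $1/\eta$, where $\eta\in(0,1]$. Thus $\eta$ is the extreme value index of $Z$, the minimum of the unit Pareto components. If the margins were known, the whole of univariate theory would apply to $Z_1,\dots,Z_n$.

In practice the margins are unknown, ranks are used, and independence is lost. Peng (1999) and Draisma *et al.* (2004) proved asymptotic normality of rank-based estimators. Goegebeur & Guillou (2013) extended the Gaussian approximation of Draisma *et al.* by a bias term and obtained asymptotically unbiased weighted estimators. They pointed out that the competing procedure of Beirlant *et al.* (2011) ignores the estimation of the margins. For the second order parameter they proved consistency and left further development open. Israelsson *et al.* (2021) treated another class of reduced-bias estimators. Off the diagonal, Heffernan & Resnick (2005) proved consistency of the rank-based tail measure, and Lalancette *et al.* (2021) proved functional central limit theorems without smoothness assumptions.

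For $\eta<1$, these studies find that estimating the margins leaves the limit unchanged. A Gaussian process approximation, however, only gives this conclusion for sufficiently continuous statistics, in the range of thresholds where it is valid. The underlying question is whether *every* procedure for known margins can be carried out from ranks with the same behaviour. This is a question about total variation. Approximations in that metric are available when the margins are not estimated (Reiss, 1989; Feidt, 2013; Falk *et al.*, 2020), but we know of none for the rank-based joint tail.

We give a positive answer for regular copula densities with $\mathbb EZ<\infty$, using randomized ranks. We need a density, which the cited central limit theorems do not. On the other hand, the main theorem needs no second order condition, and not even regular variation.

Section 2 contains the theorem and its limits. Section 3 gives the consequences for estimation, and Section 4 verifies the regularity condition for standard models. The proofs are in the appendix.

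## 2 A transfer theorem for the joint tail

Let $R_{ik}$ be the rank of $U_{ik}$ among $U_{1k},\dots,U_{nk}$. It is observable. Independently for each $k$, and independently of the data, simulate uniform order statistics $U^*_{(1)k}<\dots<U^*_{(n)k}$. Set
$$U^*_{ik}=U^*_{(R_{ik})k},\qquad T_i^*=\max_kU^*_{ik},\qquad Z_i^*=1/T_i^*.$$
This randomization is due to Bell & Doksum (1965), and was used for tail dependence by Zhang (2008). A star always indicates a quantity computed from the $U_i^*$.

Fix $A\ge1$. The *tail sample* at level $t$ consists of the set $I=\{i:T_i<t\}$ and the vectors
$$\big(\max(U_{i1},T_i/A),\dots,\max(U_{id},T_i/A)\big),\qquad i\in I.$$
It contains all $Z_i$ exceeding $1/t$. It also contains the exact position of every joint exceedance whose coordinates are within a factor $A$ of each other. Let $\Delta_n(t)\in[0,1]$ be the total variation distance between the laws of the tail sample and of its starred version.

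Suppose that $Q$ has a density $f$. For $B\subseteq D=\{1,\dots,d\}$ and $k\notin B$, define
$$Q_B(u)=\int_{\prod_{l\notin B}(0,u_l)}f(u_B,v)\,dv,\qquad w_{k,B}(u)=\frac{u_kQ_{B\cup\{k\}}(u)}{Q_B(u)},\qquad w_k=w_{k,D\setminus\{k\}}.$$
The $Q_B$ are the mixed partial derivatives of $Q$, with $Q_\emptyset=Q$ and $Q_D=f$.

**Condition $\mathcal R$.** *The density $f$ is positive on $(0,1)^d$, and there are $M\ge1$ and $t_0\in(0,1)$ such that:*

*(i) every $\log Q_B$ is an $M$-Lipschitz function of $(\log u_1,\dots,\log u_d)$, for the maximum norm, on the cone*
$$\mathcal C=\{u\in(0,t_0]^d:\ \max_ku_k\le4A\min_ku_k\};$$

*(ii) $\mathbb E\{w_k(U)\mid U_k=s\}\le M$ for all $k$ and all $s\le t_0$.*

Part (i) concerns only a neighbourhood of the diagonal. Part (ii) bounds the chi-square divergence of the law of the other coordinates given $U_k=s$ from their law given $U_k\le s$.

The error is governed by
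$$\Lambda(t)=\int_0^t\chi(s)\frac{ds}{s}=\mathbb E(Z-1/t)_+ .$$
This tends to zero as $t\downarrow0$ exactly when $\mathbb EZ<\infty$.

**Theorem 1.** *Assume Condition $\mathcal R$. There is a constant $C$, depending only on $d$, $A$ and $M$, such that*
$$\Delta_n(t)\le C\left\{\Lambda(t)\log\frac{e}{\Lambda(t)}\right\}^{1/2}$$
*whenever $t\le t_0/(8d)$, $nq(t)\ge1$ and $\Lambda(t)\le1$.*

The bound does not depend on $n$, although the tail sample has about $nq(t)$ points. When $d>2$, subvectors may be asymptotically dependent.

Some condition such as $\mathbb EZ<\infty$ is needed. For $d=2$, write $e_k(s)=s\,\partial_kQ(s,s)/q(s)$.

**Theorem 2.** *Let $d=2$. In each of the following cases, $\Delta_n(t)\to1$ for every fixed $t\in(0,1)$, even for $A=1$. Hence $\Delta_n(t_n)\to1$ for some $t_n\to0$ with $nq(t_n)\to\infty$.*

*(a) Condition $\mathcal R$ holds, $\liminf_{s\downarrow0}\min_ke_k(s)>0$, and $\int_0^1\chi^2(s)\,ds/s=\infty$.*

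*(b) $Q$ is the copula (2) of Section 4, which satisfies $\mathcal R$ and has $\chi(s)\sim1/\{2\log(1/s)\}$.*

The integral in (a) diverges under asymptotic dependence. By (b), the condition $\int_0^1\chi(s)\,ds/s<\infty$ cannot be replaced by $\int_0^1\chi^p(s)\,ds/s<\infty$ for any $p>1$.

The usual scores $R_{ik}/(n+1)$ do not satisfy Theorem 1, even after jittering.

**Proposition 1.** *Replace $U^*_{ik}$ by arbitrary, possibly random, scores in $((R_{ik}-1)/n,R_{ik}/n]$. If $nt_n$ is an integer and $nq(t_n)^{d+1}/t_n^d\to\infty$, the corresponding total variation distance at level $t_n$ tends to one.*

For two independent components, this happens as soon as $nt_n^4\to\infty$.

## 3 Bias correction and other consequences

### 3.1 Transfer of univariate procedures

**Corollary 1.** *Assume $\mathcal R$ and $\mathbb EZ<\infty$, and let $1\le m=o(n)$. The total variation distance between the laws of the $m$ largest order statistics of $(Z_i^*)$ and of $(Z_i)$ tends to zero. If $q$ is regularly varying with $\eta<1$, the distance is at most $(m/n)^{(1-\eta)/2+o(1)}$.*

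Consider any procedure that, with probability tending to one, uses only $m=o(n)$ upper order statistics. Under the conditions of Corollary 1, its limit laws, rates in probability, and limiting coverage or power are the same for $(Z_i^*)$ as for $(Z_i)$. It need not be continuous, and it may be randomized.

The transfer is also uniform. For any loss with values in $[0,1]$, the risks of a decision rule applied to the two tail samples differ by at most $\Delta_n(t)$. The two tail experiments are therefore asymptotically equivalent in Le Cam's sense over any family that satisfies $\mathcal R$ with common constants, provided $t_n\to0$, $nq(t_n)\ge1$ and $\Lambda(t_n)\to0$ uniformly.

Here are four applications, all under $\mathcal R$ and $\eta<1$. In each, the hypotheses of the cited result must hold for the law with known margins. The second order condition of Goegebeur & Guillou (2013), with parameter $\tau>0$, gives the univariate one for $Z$ with $\rho=-\eta\tau$.

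- **Unbiased estimation with variance $\eta^2$.** Let the second order function of $Z$ be $\eta\beta x^\rho$ with $\rho<0$. Suppose that $\hat\beta,\hat\rho$ use $o(n)$ order statistics and that, for i.i.d. data, $\hat\beta\to\beta$ and $(\hat\rho-\rho)\log n\to0$ in probability. Let $H_m$ be the Hill estimator, where $m\to\infty$, $m=o(n)$ and $\sqrt m(n/m)^\rho$ has a finite limit. The result of Caeiro *et al.* (2005) becomes
$$\sqrt m\left[H_m^*\left\{1-\frac{\hat\beta^*}{1-\hat\rho^*}\Big(\frac nm\Big)^{\hat\rho^*}\right\}-\eta\right]\xrightarrow{d}\mathcal N(0,\eta^2).$$
By comparison, the smallest variance among the unbiased weighted estimators of Goegebeur & Guillou is $\eta^2(1+\eta\tau)^2/(\eta\tau)^2$.

- **The second order parameter.** The limit theorems of Fraga Alves *et al.* (2003) and Goegebeur *et al.* (2010), under their third order conditions, give asymptotically normal rank-based estimators of $\eta\tau$.

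- **The estimator of Beirlant *et al.* (2011).** Its limit law remains valid with unknown margins when it is computed from the $U_i^*$.

- **Threshold selection.** Results in probability for data-driven choices of $m$, such as that of Drees & Kaufmann (1998), carry over when the procedure is confined to $o(n)$ order statistics.

### 3.2 Removing the randomization

For asymptotically linear estimators, the simulation can be removed at no first order cost.

**Corollary 2.** *Assume $\mathcal R$ and $\mathbb EZ<\infty$. Let $m\to\infty$ with $m=o(n)$, and let $\hat\theta_n$ be a real function of the tail sample at a level $t_n\to0$. Suppose that, for constants $\theta_n$ and some $g\in L^2(0,\infty)$ with bounded support,*
$$\sqrt m(\hat\theta_n-\theta_n)=L_n(g)+o_{\mathbb P}(1),\qquad L_n(g)=\frac1{\sqrt m}\left\{\sum_{i=1}^ng\Big(\frac{nq(T_i)}m\Big)-m\int g\right\}.$$
*Let $\tilde\theta_n$ be the smallest conditional median of $\hat\theta_n^*$ given the ranks. Then $\sqrt m(\hat\theta_n^*-\hat\theta_n)$ and $\sqrt m(\tilde\theta_n-\hat\theta_n)$ tend to zero in probability.*

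Thus a non-randomized rank statistic agrees, to first order, with the estimator that uses the true margins on the same data.

## 4 Some distributions

Condition $\mathcal R$ holds for every $A$ if $f$ is positive, continuously differentiable, and
$$|u_k\,\partial_k\log f(u)|\le M_0\quad\text{whenever }u_k\le t_0,\qquad k=1,\dots,d.\tag{1}$$
Part (i) follows by substituting $v_l=u_ly_l$ in the definition of $Q_B$. For (ii), multiplying $u_k\le t_0$ by $y\le1$ multiplies $f$ by at least $y^{M_0}$, so $w_k\le M_0+1$.

**• The Farlie Gumbel Morgenstern, Ali-Mikhail-Haq and Frank distributions.** A non-negative affine function $p$ on $[0,1]$ satisfies $|up'(u)|\le p(u)$ for $u\le1/2$. In the first family, $f$ is affine in each variable. In the second, it is such a function divided by $(1-\xi uv)^3$, with $|\xi|\le1$. In the third, it is smooth and positive on $[0,1]^2$. So (1) holds in all three cases.

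**• The inverted logistic distribution.** Here $Q=e^{-\ell}$ with $\ell=(x^r+y^r)^{1/r}$, $r\ge1$, $x=-\log u$ and $y=-\log v$. We have
$$uvf=e^{-\ell}(xy/\ell^2)^{r-1}\{1+(r-1)/\ell\},$$
which gives (1) with $t_0=1/e$.

**• The non-singular normal distribution, in any dimension.** Put $x_k=\Phi^{-1}(1-u_k)$ and $t_0=1/4$. For $N\sim\mathcal N(0,\Sigma)$,
$$\nabla\log\mathbb P(N>z)=-\mathbb E(\Sigma^{-1}N\mid N>z)=O(1+|z|),$$
because $\mathbb P(N>z)\ge e^{-C(1+|z|^2)}$. Each $Q_B$ is a ratio of normal densities times a conditional probability of this form, so $\nabla_x\log Q_B=O(1+|x|)$. Moreover $|dx_k/d\log u_k|\le1/x_k$, and the $x_k$ are comparable on $\mathcal C$. This proves (i). The normal hazard rate grows at most linearly, so $w_k\le C(1+|x|)/x_k$. Since $\mathbb E(|X|\mid X_k=x_k)\le Cx_k$, (ii) follows.

**• A boundary distribution.** Let $\Gamma(u,v)=uv/(u+v-uv)$ be the Clayton copula. Its density $2uv/(u+v-uv)^3$ satisfies (1) on the whole square, and $Q=\Gamma$ is an example for Theorem 2(a). Put $\gamma(u)=u/\log(e/u)$ and $\psi(u)=\{3u-\gamma(u)\}/2$, and define
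$$Q(u,v)=\tfrac14\Gamma(u,\gamma(v))+\tfrac14\Gamma(\gamma(u),v)+\tfrac12\psi(u)\psi(v).\tag{2}$$
We have $0<\gamma'\le2$, $u\gamma'\le2\gamma$ and $0\le u\gamma''\le2\gamma'$. Hence (2) is a copula satisfying (1). Also $q(s)\sim\gamma(s)/2$ and $e_1(s)=e_2(s)\to1/2$.

## 5 Conclusion

For regular copulas with $\eta<1$, randomized ranks make the reduction of Ledford and Tawn valid in total variation, at all intermediate thresholds. Inference on $\eta$ with unknown margins can then rely directly on i.i.d. theory. We do not claim that the rate in Theorem 1 is optimal. Nor have we classified the copulas for which $\int_0^1\chi\,ds/s$ diverges while $\int_0^1\chi^2\,ds/s$ converges.

## Appendix A: Proof of Theorem 1

We reveal the sample from level $t$ towards the origin. This turns each tail sample into a counting process, and we compare the initial laws and the intensities. At level $s$, about $nq(s)$ points are being followed, and their intensities have mean squared error of order $1/(ns)$. The product is $\chi(s)$, whose integral is $\Lambda(t)$.

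### A.1 Preliminaries

The letters $C$ and $\kappa$ denote positive constants depending only on $d,A,M$. Fix $t\le t_0/(8d)$, and for $s\le t$ put $\bar s=\min(As,t)$.

The function $w_{k,B}$ is the derivative of $\log Q_B$ with respect to $\log u_k$. Hence $\mathcal R$(i) gives, for $u,v\in\mathcal C$,
$$w_{k,B}(u)\le M,\qquad \big|w_{k,B}(u)^{1/2}-w_{k,B}(v)^{1/2}\big|\le C\max_l|\log(u_l/v_l)|.\tag{3}$$
It also gives
$$q(ys)\le y^Mq(s)\quad(y\ge1,\ ys\le t_0),\qquad \chi(s)\le2^M\Lambda(t)\quad(s\le t),\tag{4}$$
where the second bound uses $\Lambda(t)\ge q(s/2)/s$.

Let $J_k(s)=\#\{i:U^*_{ik}<s\}$. This is binomial $(n,s)$ and independent of the data. In terms of the order statistics of the $k$th column, with $U_{(0)k}=0$ and $U_{(n+1)k}=1$, put
$$b_k(s)=U_{(J_k(s))k},\qquad a_k(s)=U_{(J_k(s)+1)k}.$$
Then
$$U^*_{ik}<s\iff U_{ik}<a_k(s),\qquad\text{and}\qquad U_{ik}=a_k(U^*_{ik}).\tag{5}$$
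Define
$$\delta_k(s)=\max\Big\{|\log(b_k(s)/s)|,\ \max_l\sup_{s\le r\le\bar s}|\log(a_l(r)/r)|\Big\}.$$

**Lemma 1.** *For $s\le t$, $0<\varepsilon\le\log2$ and all $i,k$,*
$$\mathbb P(\delta_k(s)>\varepsilon\mid U_i)\le Ce^{-\kappa\varepsilon^2ns}.$$

*Proof.* Consider the empirical distribution functions of the $2d$ columns, starred and unstarred. Let $V$ be their largest deviation from the identity on $[0,2\bar s]$. If $V\le\varepsilon s/8$, then for $r\in[s,\bar s]$,
$$\#\{j:U_{jl}\le re^{-\varepsilon}\}<J_l(r)<\#\{j:U_{jl}\le re^\varepsilon\},$$
and so $\delta_k(s)\le\varepsilon$.

For a uniform empirical distribution function $F_n$, apply the maximal Bernstein inequality to the martingale $(F_n(r)-r)/(1-r)$. This gives $\mathbb P(V>\varepsilon s/16)\le Ce^{-\kappa\varepsilon^2ns}$. Replacing $U_i$ by an independent copy changes $V$ by at most $1/n$, which proves the lemma when $\varepsilon ns\ge16$. Otherwise the bound is trivial for large $C$. ∎

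### A.2 The initial laws

**Lemma 2.** *For $0<\varepsilon\le\log2$,*
$$d_{TV}(I^*,I)\le C\varepsilon\{nq(t)\}^{1/2}+Ce^{-\kappa\varepsilon^2nt}.$$

*Proof.* By exchangeability, each set is uniformly distributed given its size, so it suffices to compare the sizes.

Put $t_\pm=te^{\pm\varepsilon}$, and let $H$ be the complement of $(0,t_-)^d\cup(t_+,1)^d$ in $(0,1)^d$. Condition on the starred order statistics and on the indices and values of the $U_i$ that lie in $H$. Then $N_0=\#\{i:T_i<t_-\}$ is binomial $(n',p)$, where $n'$ is the number of points outside $H$.

Since $dt_+\le1/4$, we have $q(t_-)\le p\le1/3$ and $\mathbb P(n'<n/2)\le e^{-n/8}$. When $n'\ge n/2$, the largest point probability $p_{\max}$ of $N_0$ is at most $C\{nq(t)\}^{-1/2}$.

The number $G=\#\{i:t_-\le T_i\le t_+\}$ is fixed by the conditioning, and $\mathbb EG\le C\varepsilon nq(t)$ by (4). Let $g(y)$ count those of these $G$ points whose rank among the points of $H$ is at most $J_k(t)-y$ in every column $k$. Then $g$ is non-increasing, with values in $\{0,\dots,G\}$. If every $a_k(t)$ lies in $[t_-,t_+]$, then (5) gives
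$$|I^*|=N_0+g(N_0).$$

We claim that, conditionally, any non-increasing $g$ with values in $\{0,\dots,G\}$ satisfies
$$d_{TV}(N_0+g(N_0),N_0)\le Gp_{\max}.\tag{6}$$
Indeed, $N_0+\min\{g(N_0),r\}$ and $N_0+\min\{g(N_0),r-1\}$ differ only on an event $\{N_0\le y_r\}$, where they equal $N_0+r$ and $N_0+r-1$. The binomial mass function restricted to $y\le y_r$ is unimodal. Shifting it by one therefore changes the mass of any set by at most $p_{\max}$. Summing over $r=1,\dots,G$ proves (6).

Finally, $|I|=N_0+g_0$ with a conditionally constant $g_0\in\{0,\dots,G\}$, so (6) applies to $|I|$ too. Take expectations and use Lemma 1. ∎

### A.3 The counting processes

Use $\log(t/s)$ as time, so that intensities are with respect to $ds/s$. Say that the event $(i,k)$ occurs at level $U_{ik}$ if $i\in I$ and $U_{ik}\ge T_i/A$. The pair $(i,k)$ is *at risk* at level $s$ if $T_i<\bar s$ and $U_{ik}<s$.

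The set $I$ and the events at levels at least $s$ determine which pairs are at risk. For these pairs they also determine the coordinatewise maximum $U_i\vee s$ and the set $B_i=\{l:U_{il}\ge s\}$. Since the rows are independent, the intensity of $(i,k)$ is
$$\lambda^0_{ik}(s)=\mathbf 1\{(i,k)\text{ at risk}\}\,w_{k,B_i}(U_i\vee s)\le M.\tag{7}$$
We regard (7) as a functional of the observed path. Predictable versions are understood throughout.

From now on, $B_i$, the risk indicators and $\lambda^0$ are evaluated on the starred sample. Let $\mathcal H_s$ be generated by $I^*$ and the starred events at levels at least $s$.

Given the data and the starred order statistics that are at least $s$, the remaining $J_k(s)$ starred values in column $k$ form an ordered uniform sample on $(0,s)$. The next one therefore arrives at rate $J_k(s)$. It belongs to the index $\iota_k(s)$ whose rank is $J_k(s)$. Projecting onto $\mathcal H_s$, we find that the starred process has intensity
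$$\lambda_{ik}(s)=\mathbb E\big[J_k(s)\,\mathbf 1\{\iota_k(s)=i,\ (i,k)\text{ at risk}\}\mid\mathcal H_s\big]\le n.\tag{8}$$

We use an inequality of Kabanov *et al.* (1986); see also Jacod & Shiryaev (2003, Sections IV.4 and V.4). Let $P$ and $P'$ be laws of an initial variable and a multivariate counting process on a bounded time interval. Suppose they have the same initial law and bounded intensities $\lambda_\alpha$ and $\lambda'_\alpha$. Then
$$d_{TV}(P,P')\le4\Big\{\mathbb E_P\int\sum_\alpha\big(\sqrt{\lambda_\alpha}-\sqrt{\lambda'_\alpha}\big)^2\Big\}^{1/2}.\tag{9}$$

### A.4 Comparison of the intensities

**Lemma 3.** *For $1/n\le s\le t$ and every $k$,*
$$\mathbb E\sum_i\Big(\sqrt{\lambda_{ik}(s)}-\sqrt{\lambda^0_{ik}(s)}\Big)^2\le C\chi(s)+Ce^{-\kappa ns}.$$

*Proof.* Write $J,b,\iota,\delta$ for $J_k(s),b_k(s),\iota_k(s),\delta_k(s)$. Let $\mathcal K=\{j:k\notin B_j\}$, so that $|\mathcal K|=J$. No pair $(i,k)$ is at risk if $J=0$, so we work on $\{J\ge1\}$.

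*Step 1: an exact formula.* Let $\mathcal G$ be generated by all starred order statistics, the sets $B_j$, and the values $U_{jl}$ with $l\in B_j$. Put $\mathcal G'=\mathcal G\vee\sigma(b)$ and $\mathcal G''=\mathcal G'\vee\sigma(\iota)$. Then $\mathcal H_s\subseteq\mathcal G$.

The revealed entries of a column are its largest entries exactly when all other entries lie below the smallest revealed one. This is a product constraint. Hence, given $\mathcal G$, the rows are independent, and the unrevealed coordinates of row $j$ have density proportional to $f$ on $\prod_{l\notin B_j}(0,a_l(s))$.

For $j\in\mathcal K$, let $p_j$ be the point with coordinates $U_{jl}$ for $l\in B_j$, $b$ for $l=k$, and $a_l(s)$ otherwise. Put
$$\omega_j=w_{k,B_j}(p_j),\qquad\Omega=\sum_{j\in\mathcal K}\omega_j.$$
Let $G_j$ be the distribution function of $U_{jk}$ given $\mathcal G$. Then $\omega_j=bG_j'(b)/G_j(b)$. The conditional joint density of $(\iota,b)$ at $(i,b)$ is therefore $b^{-1}\omega_i\prod_{j\in\mathcal K}G_j(b)$. It follows that
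$$\mathbb P(\iota=i\mid\mathcal G')=\omega_i/\Omega,$$
the ratio familiar from Cox (1972). By (8), $\lambda_{ik}(s)=\mathbb E(\mu_i\mid\mathcal H_s)$, where
$$\mu_i=\mathbf 1\{(i,k)\text{ at risk}\}\,J\omega_i/\Omega.$$
The map $x\mapsto(\sqrt x-\sqrt y)^2$ is convex, so it suffices to prove the lemma with $\mu_i$ in place of $\lambda_{ik}(s)$.

*Step 2: comparison of $\Omega$ with an independent sum.* For $j\in\mathcal K$, let $Y_j$ be $w_k$ evaluated at $U_j$ with its $k$th coordinate replaced by $b$. We claim that
$$\mathbb E(Y_j\mid\mathcal G'')=\omega_j\quad(j\ne\iota),\qquad\mathbb E(Y_\iota\mid\mathcal G'')\ge\omega_\iota.\tag{10}$$
Consider the unrevealed coordinates of row $j$ other than the $k$th. Let $\nu_j$ be the law on their box with density $Q_{D\setminus\{k\}}/Q_{B_j}(p_j)$. In the numerator, the revealed coordinates are held fixed and the $k$th is $b$. The definition of $w_k$ gives $\int Y_j\,d\nu_j=\omega_j$.

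Given $\mathcal G''$, these coordinates have law $\nu_j$ if $j\ne\iota$, and law $(Y_j/\omega_j)\nu_j$ if $j=\iota$. This gives the equality in (10), and Cauchy–Schwarz gives the inequality.

Now condition only on $\mathcal F=\sigma(\mathcal K,\iota,b)$. The rows are again independent. Those in $\mathcal K\setminus\{\iota\}$ have the law of $U$ given $U_k<b$, and row $\iota$ has the law of $U$ given $U_k=b$. For the other $d-1$ coordinates, $w_k$ is the likelihood ratio of the second law to the first. So on $\{b\le t_0\}$, Condition $\mathcal R$(ii) gives
$$\mathbb E(Y_j\mid\mathcal F)=1,\quad\mathbb E(Y_j^2\mid\mathcal F)\le M\quad(j\ne\iota),\qquad\mathbb E(Y_\iota\mid\mathcal F)\le M.\tag{11}$$

*Step 3: the exceptional event.* Let $E=\{\delta\le\log2,\ J\ge ns/2\}$, which belongs to $\mathcal G'$. Lemma 1 and Chernoff's bound give $\mathbb P(E^c)\le Ce^{-\kappa ns}$.

Put $z=1/(2M)$. For $j\ne\iota$ and $b\le t_0$, (11) yields $\mathbb E(e^{-zY_j}\mid\mathcal F)\le1-3z/4$. By (10) and the inequalities of Markov and Jensen,
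$$\mathbb P(E,\ \Omega<J/2)\le\mathbb E\Big[\mathbf 1\{J\ge ns/2,\ b\le t_0\}\exp\Big(\frac{zJ}2-z\sum_{j\in\mathcal K\setminus\{\iota\}}Y_j\Big)\Big]\le Ce^{-\kappa ns}.$$
We always have $\sum_i(\mu_i+\lambda^0_{ik})\le(1+M)J$, and $\mathbb EJ^2\le2(ns)^2$. By Cauchy–Schwarz, the complement of $E\cap\{\Omega\ge J/2\}$ contributes at most $Ce^{-\kappa ns}$, after decreasing $\kappa$.

*Step 4: the main term.* Let $E_i=E\cap\{(i,k)\text{ at risk}\}$, which belongs to $\mathcal G'$. On $E_i$, (5) shows that $p_i$ and $U_i^*\vee s$ agree coordinatewise up to a factor $e^\delta\le2$. Both points lie in $\mathcal C$, so $\omega_i\le M$. Also $T_i\le2\bar s$. By (3), on $E_i\cap\{\Omega\ge J/2\}$,
$$\Big(\sqrt{\mu_i}-\sqrt{\lambda^0_{ik}}\Big)^2\le C(\delta^2+\Theta),\qquad\Theta=\min\{1,(\Omega/J-1)^2\}.\tag{12}$$
Conditioning on $U_i$ and integrating the bound of Lemma 1 gives
$$\mathbb E(\delta^2\mathbf 1_{E_i})\le Cq(2\bar s)/(ns).\tag{13}$$

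Put $S_i=\sum_{j\in\mathcal K\setminus\{i,\iota\}}(Y_j-1)$. On $E_i$, (10) gives
$$\Omega-J=\mathbb E(S_i\mid\mathcal G'')+(\omega_i-1)+(\omega_\iota-1)\mathbf 1\{\iota\ne i\}.$$
Apply Jensen's inequality to the first term. For the other two, use $\min(1,x^2)\le|x|$, $\omega_i\le M$ and (10). After removing the conditional expectations and then enlarging $E_i$, we obtain
$$\mathbb E(\Theta\mathbf 1_{E_i})\le C\,\mathbb E\Big[\mathbf 1\{T_i\le2\bar s,\ J\ge ns/2,\ b\le t_0\}\Big(\frac{S_i^2}{J^2}+\frac{1+Y_\iota\mathbf 1\{\iota\ne i\}}J\Big)\Big].$$
Given $\mathcal F$, the last factor is independent of $U_i$, and by (11) its mean is at most $C/J$. Therefore
$$\mathbb E(\Theta\mathbf 1_{E_i})\le Cq(2\bar s)/(ns).\tag{14}$$
Combine (12)–(14), sum over $i$, and use $q(2\bar s)\le(2A)^Mq(s)$. ∎

### A.5 Completion of the proof

Write $\Lambda=\Lambda(t)$ and $L=K\log(e/\Lambda)$. Choose the constant $K\ge1$ so large that $e^{-\kappa L}\le\Lambda$ for the values of $\kappa$ in Lemmas 1–3. Put $s_0=L/n$ and $\varepsilon=\{L/(nt)\}^{1/2}$.

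By (4) and $nq(t)\ge1$, we have $nt\ge1/\chi(t)\ge2^{-M}/\Lambda$. We may therefore assume that $\Lambda$ is small enough to give $\varepsilon\le\log2$ and $2As_0\le t$. Otherwise the theorem holds by enlarging $C$.

Lemma 2 gives
$$d_{TV}(I^*,I)\le C\{L\chi(t)\}^{1/2}+C\Lambda\le C(L\Lambda)^{1/2}.$$
Consider the process that starts from the law of $I^*$ and has intensities (7). Its distance from the unstarred process is $d_{TV}(I^*,I)$. By (9) and Lemma 3, its distance from the starred process, on the levels $[s_0,t]$, is at most
$$C\Big\{\int_{s_0}^t\big(\chi(s)+e^{-\kappa ns}\big)\frac{ds}s\Big\}^{1/2}\le C\Lambda^{1/2}.$$

If no row has maximum below $As_0$, the tail sample is a fixed function of its initial set and its events on $[s_0,t]$. By (5) and Lemma 1, the probability that some $T_i$ or $T_i^*$ is below $As_0$ is at most
$$nq(2As_0)+Ce^{-\kappa L}=2AL\chi(2As_0)+Ce^{-\kappa L}\le CL\Lambda.$$
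Since $L\Lambda\le K$, adding the three bounds proves Theorem 1. ∎

## Appendix B: The remaining proofs

Write $N(s)=\#\{i:T_i<s\}$. Constants may now depend on $Q$.

### Proof of Theorem 2

Since $\Delta_n(t)$ is non-decreasing in $t$, we may take $t<t_0$ so small that $e_1,e_2\ge\kappa$ on $(0,t]$. Put $e_+=e_1+e_2$.

Let $\mathbb B$ be the Gaussian limit of the empirical process of the $U_i$, with margins $\mathbb B_1,\mathbb B_2$. Let $\mathbb B_1',\mathbb B_2'$ be further independent Brownian bridges. Jointly with the empirical process, $\sqrt n(a_k(s)-s)$ converges to $\mathbb B_k'(s)-\mathbb B_k(s)$.

We use (5), stochastic equicontinuity, and the differentiability of $Q$ on the diagonal. The finite-dimensional limits of $\sqrt n(N/n-q)$ and $\sqrt n(N^*/n-q)$ are then
$$\mathbb G(s)=\mathbb B(s,s),\qquad\mathbb G^*(s)=\mathbb B(s,s)+\chi(s)\sum_ke_k(s)\{\mathbb B_k'(s)-\mathbb B_k(s)\}.$$
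The terms in $\mathbb B_k$ are the usual effect of ranks, as in Draisma *et al.* (2004).

It suffices to show that these two laws on $(0,t]$ are singular. Their finite-dimensional distances then approach one, and total variation is lower semicontinuous under weak convergence.

Let $\mathcal D$ be the covariance function of $\mathbb G^*$ minus that of $\mathbb G$. Expanding the covariances gives
$$\mathcal D(s,s)/q(s)=2\chi\{e_+(e_+-1)-(2-\chi)e_1e_2\}+O(s)\tag{15}$$
and, for $s\le r$,
$$\mathcal D(s,r)=-\chi(s)\{e_1(s)Q(s,r)+e_2(s)Q(r,s)\}+O(q(s)\chi(r)).\tag{16}$$

Suppose the laws are not singular. By the Feldman–Hájek theorem (see Bogachev, 1998), they are equivalent, and $\mathcal D(s,r)=\langle S\mathbb G(s),\mathbb G(r)\rangle$ for a Hilbert–Schmidt operator $S$ on the closed linear span of $\mathbb G$.

For $y\in(t/2,t]$, put $s_j=2^{-j}y$, $j\ge0$. Since $sq'(s)/q(s)=e_+\ge2\kappa$, the Gram matrix of the variables $\mathbb G(s_j)/q(s_j)^{1/2}$ has entries bounded by $2^{-\kappa|j-l|}$. Its operator norm is thus bounded uniformly in $y$, and
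$$\sup_y\sum_{j,l}\frac{\mathcal D(s_j,s_l)^2}{q(s_j)q(s_l)}<\infty.\tag{17}$$

(a) Integrating the diagonal terms of (17) against $dy/y$ shows that (15) belongs to $L^2(ds/s)$. We have $s\chi'=(e_+-1)\chi$. Hence $h=s\chi'-\phi\chi$ belongs to $L^2(ds/s)$, where $\phi=(2-\chi)e_1e_2/e_+\ge\kappa/2$. Multiplying by $\chi$ and integrating gives
$$\frac\kappa2\int_\epsilon^t\chi^2\frac{ds}s\le\frac12+\|h\|_2\Big(\int_\epsilon^t\chi^2\frac{ds}s\Big)^{1/2}.$$
So $\int_0^t\chi^2\,ds/s<\infty$, a contradiction.

(b) For $r=s_j$ with $j$ large, choose $s=s_l\in[\gamma(r),2\gamma(r))$. Then $Q(s,r)\ge\Gamma(s,s/2)/4\ge s/12$. As $\chi(r)\to0$, (16) gives $|\mathcal D(s,r)|\ge q(s)/C$. Also $q(r)\le s$. The corresponding term of (17) is therefore at least a constant multiple of $\chi(s)$, which is of order $1/j$. The series diverges, a contradiction.

A diagonal argument gives the sequence $t_n$. ∎

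### Proof of Proposition 1

Each cell $((j-1)/n,j/n]$ contains at most $d$ of the row maxima of the scores. The cell counts of the $T_i$ are multinomial with means $p_j\le d$. For large $n$, the $j$th count exceeds $d$ with probability at least $\kappa p_j^{d+1}$.

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). The probability that none of the first $nt_n$ counts exceeds $d$ is thus at most
$$\exp\Big(-\kappa\sum_{j\le nt_n}p_j^{d+1}\Big)\le\exp\{-\kappa nq(t_n)^{d+1}/t_n^d\}\to0,$$
where the inequality is Jensen's. ∎

### Proof of Corollary 1

Choose $t$ with $nq(t)=2m+8\log n$. Then $t\to0$, and Chernoff's bound gives $\mathbb P(N(t)<m)\le1/n$. A tail sample with at least $m$ points determines the $m$ largest order statistics, so the distance is at most $\Delta_n(t)+1/n$. This tends to zero by Theorem 1.

If $\eta<1$, Karamata's theorem gives $\Lambda(t)\sim\eta\chi(t)/(1-\eta)=q(t)^{1-\eta+o(1)}$. Finally, $q(t)=(m/n)^{1+o(1)}$. ∎

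### Proof of Corollary 2

Enlarge $t_n\to0$ so that $nq(t_n)/m\to\infty$. Then $L_n(g)$ is eventually a function of the tail sample. By Theorem 1,
$$\sqrt m(\hat\theta_n^*-\theta_n)=L_n^*(g)+o_{\mathbb P}(1).$$
We show that $L_n^*(g)-L_n(g)\to0$ in probability.

Since $q(T_i)$ is uniform, $\mathbb P(|L_n(g)|>z)\le\|g\|_2^2/z^2$ for large $n$. The same bound holds for $L_n^*(g)$, up to $\Delta_n(t_n)$. Approximating $g$ by step functions, it suffices to take $g=\mathbf 1_{(0,x)}$.

Let $nq(s)=xm$ and $\varepsilon=y/\sqrt{ns}$. By (5) and Lemma 1, outside an event of probability at most $Ce^{-\kappa y^2}$,
$$|N^*(s)-N(s)|\le\#\{i:se^{-\varepsilon}\le T_i\le se^\varepsilon\}.$$
By (4), the right side has mean at most $Cy\{xm\chi(s)\}^{1/2}=o(\sqrt m)$. Letting $y\to\infty$ proves the first assertion.

The conditional law of $\hat\theta_n^*$ given the data depends only on the ranks. Hence
$$\mathbb P(|\tilde\theta_n-\hat\theta_n|>z)\le2\,\mathbb P(|\hat\theta_n^*-\hat\theta_n|>z)$$
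for every $z>0$, which proves the second. ∎
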